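# Quasi-Polynomial Planning for POMDPs with Passive Sensing and Metric Relocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for point-based POMDP planners rest on covering the reachable beliefs. Such a cover can be exponentially large even when actions have no effect on what is sensed. This paper studies that passive case. The agent controls a fully observed state with $m$ values for $H$ steps. Its costs and transitions are driven by an arbitrary observation process, which it can simulate from any history but cannot influence. We assume that it may also relocate between controlled states, at a price given by a fixed metric. Costs and prices lie in $[0,1]$.

We give a randomized planner whose expected cost is at most $(1+\epsilon)\mathrm{OPT}+\epsilon\theta H+\delta$. Here $\mathrm{OPT}$ is the cost of the best policy, and $\theta$ bounds the amount by which the displacement caused by an action exceeds its cost. The planner uses $\exp(O(\epsilon^{-1}\log^7N))$ operations and simulator calls, where $N$ is polynomial in $m$, $H$, $1/\epsilon$, $1/\delta$ and the number of actions. The number of hidden states does not appear. We also show that $2^{\Omega(1/\epsilon)}$ calls are necessary, and that without relocation $2^{\Omega(H)}$ calls can be necessary. The result yields a quasi-polynomial approximation scheme for metrical task systems with arbitrarily correlated tasks, relative to the best online policy. It also yields one for passively sensing robots on arbitrary maps, given a small speed advantage.

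## 1. Introduction

Planning in a Partially Observable Markov Decision Process (POMDP) is difficult for two reasons: beliefs have many dimensions, and histories multiply with the horizon. Point-Based Value Iteration (PBVI), due to Pineau, Gordon and Thrun (2006), confines dynamic programming to a finite set of beliefs found by simulation. Its error bound is proportional to the covering radius of that set. The authors close with two concerns. A domain described by many features has exponentially many states, and a good solution may require exponentially many belief points.

Their robot domains suggest a way to separate the difficulties. The state consists of a robot position, which is known, and a person's position, which is hidden. Suppose that people are tracked by sensors in the building and do not react to the robot. Then simulation samples beliefs about the hidden state from exactly the distribution that every policy encounters. The sampled beliefs may still be far apart, so a small belief set need not cover them. Sparse lookahead does not help either, since crossing the map takes many steps.

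The robot's own position has a useful property that neither approach exploits: a small error in it can be corrected at a small price. This paper shows that, under passive sensing, this property suffices for near-optimal planning in quasi-polynomial time. We allow a plan to violate the dynamics, charge it for a specific online repair of each violation, and minimize the charged cost. With a suitable repair rule, $O(\epsilon^{-1}\log^6N)$ rounds of nested simulation suffice.

The main result, Theorem 3.1, assumes passive sensing, a conditional simulator, and relocation at a metric price. It has the following properties.

- **Comparison with the true optimum.** The benchmark is the best history-dependent policy.
- **Arbitrary hidden process.** We assume no mixing, observability, low rank or small covering number.
- **Large controlled state spaces.** For fixed $\epsilon$, the running time is quasi-polynomial in both the number of controlled states and the horizon. The metric is arbitrary, and costs need not be convex or smooth.
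- **A nearly optimal exponent.** The factor $1/\epsilon$ in the exponent is necessary (Theorem 6.1).

Section 2 defines the model. Section 3 presents the planner and its guarantee, and Section 4 constructs the repair rule on which it depends. Section 5 reviews related work. Section 6 proves lower bounds, and Section 7 gives applications.

## 2. POMDPs with Passive Sensing

### 2.1 Basic Terminology

A problem has the following components.

- *Observations.* A random string $\omega=(z_1,\dots,z_H)$ over a finite alphabet, which we call the *path*. Its distribution is arbitrary and is unaffected by the agent. The *history* at step $t$ is $h_t=(z_1,\dots,z_t)$.
- *Controlled states.* A set $X$ of $m$ states, an initial state $x_0$, and a metric $d$ on $X$ with values in $[0,1]$.
- *Actions.* A finite set $A$, with costs $c(h_t,v,a)\in[0,1]$ and transition distributions $T(h_{t+1},v,a,\cdot)$ on $X$.

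At step $t=0,\dots,H-1$, the agent knows $h_t$ and its state $x_t$. It relocates to any $v\in X$, possibly $x_t$ itself, and pays $d(x_t,v)$. It then chooses an action $a$ and pays $c(h_t,v,a)$. Finally $z_{t+1}$ is revealed, and $x_{t+1}$ is drawn from $T(h_{t+1},v,a,\cdot)$ using fresh randomness. We write $\mathrm{OPT}$ for the least expected total cost of a policy.

Let $\theta\in[0,1]$ be a known number such that
$$d(v,v')\le c(h_t,v,a)+\theta\qquad\text{whenever }T(h_{t+1},v,a,v')>0. \tag{1}$$
One can always take $\theta$ to be the largest displacement in a single step. If every action costs at least the distance it covers, one can take $\theta=0$.

### 2.2 Beliefs and Simulation

The planner can evaluate $d$, $c$ and $T$. It also has a *simulator*, which takes a history of positive probability and returns an independent path conditioned on that history. Running time counts simulator calls, evaluations and real operations, including exponentials and random draws.

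Consider a POMDP whose state is a pair $(x,s)$. Suppose that $s$ follows an uncontrolled hidden Markov model with emissions $z_t$, and affects the motion of $x$ only through those emissions. The belief over $s$ is then a function of $h_t$ alone. We obtain $c$ by averaging over this belief, and we simulate by drawing $s$ from it and running the chain forward. Both take polynomial time when the model is given explicitly.

The reachable beliefs can nevertheless be hard to cover. Let the hidden chain emit $n$ fair bits while privately storing one of them, chosen uniformly, together with its index. This requires $O(n^2)$ hidden states. Two strings at Hamming distance $k$ give beliefs at $L_1$ distance $2k/n$. Hence every cover of radius $1/4$ has $2^{\Omega(n)}$ points.

### 2.3 Normalization

Fix $\epsilon,\delta\in(0,1]$, and put
$$N=\lceil16\,m|A|H/(\epsilon\delta)\rceil,\qquad \zeta=\delta/(3H).$$
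Add $\zeta$ to every nonzero distance and $\theta+\zeta$ to every cost, and then divide both by $\zeta$. The new distance is a metric. In the resulting *normalized* problem, all costs and nonzero distances lie in $[1,N]$, condition (1) holds with $\theta=0$, and $\mathrm{OPT}\ge1$.

Before the division, the cost of any policy has increased by $(\theta+\zeta)H$ plus a number in $[0,\zeta H]$. A policy within a factor $1+\epsilon$ of the normalized optimum therefore has original cost at most
$$\mathrm{OPT}+\zeta H+\epsilon(\mathrm{OPT}+\theta H+2\zeta H)\le(1+\epsilon)\mathrm{OPT}+\epsilon\theta H+\delta. \tag{2}$$
All lemmas below concern the normalized problem. Along a given path we write $\kappa_t(v)=\min_a c(h_t,v,a)\ge 1$.

## 3. Planning with Repaired Flows

This section presents the planner for a general repair rule. The choice of rule is postponed to Section 4.

### 3.1 Flows and Routes

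A *move* $e$ is either a relocation $(u,u')$ with $u\ne u'$, or a state-action pair $(u,a)$. Its cost $c_e(h_t)$ is $d(u,u')$ or $c(h_t,u,a)$, respectively. A *flow* assigns a number $f_e(h_t)\in[0,1]$ to every move at every history with $t<H$. There are at most $N^3$ pairs $(t,e)$.

A flow need not conserve mass. Along a path, let $f_t$ denote its state-action part at step $t$, and let $\iota_t(u)$ be the net amount that its relocations bring into $u$. For a measure $\mu$ on state-action pairs, write $\underline\mu$ for its state marginal and $T\mu$ for its image after the transition. The *imbalance* is
$$\beta_0=\mathbf 1_{x_0}+\iota_0-\underline f_0,\qquad \beta_{t+1}=Tf_t+\iota_{t+1}-\underline f_{t+1}\quad(t+1<H).$$

We dispose of imbalance by carrying it to the horizon. A *route* from the origin $(t,u)$ starts at $u$. At each step $s=t,\dots,H-1$ it makes some hops between states and then rests at a state. Its *cost vector* $\rho(t,u)$ has two kinds of coordinates:

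- for each $(s,v,v')$, the number of hops from $v$ to $v'$ at step $s$, multiplied by $d(v,v')$;
- for each $(s,v)$, the value $2\kappa_s(v)$ if the route rests at $v$ at step $s$, and zero otherwise.

We set $\rho(H,u)=0$. A *routing* draws a seed $\sigma$, independently of the path, and specifies a route from every origin. What a route does at step $s$ may depend only on its origin, on $\sigma$ and on $h_s$.

**Definition 3.1.** A routing has *stretch* $\alpha\ge2$ if $\|\rho(t,u)\|_1\le N^3$ always, and if for every path, all $u,u'\in X$, all $t<H$ and $t'\in\{t,t+1\}$,
$$E_\sigma\|\rho(t,u)-\rho(t',u')\|_1\le\frac\alpha2\Big(d(u,u')+(t'-t)\,\kappa_t(u)\Big). \tag{3}$$

Individual routes may be expensive. Condition (3) asks that routes from nearby origins mostly cancel.

For a path and a seed, the *repair vector* of $f$ is
$$r(f)=\sum_{t,u}\beta_t(u)\rho(t,u)=\rho(0,x_0)+Mf.$$
The matrix $M$ has one column for each pair $(t,e)$. For a relocation this column is $\rho(t,u')-\rho(t,u)$. For an action it is $\sum_{u'}T(h_{t+1},u,a,u')\rho(t+1,u')-\rho(t,u)$. By (1) and (3), on every path,
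$$E_\sigma\|M_{t,e}\|_1\le\alpha\,c_e(h_t). \tag{4}$$

Angle brackets denote a dot product along a path, averaged over paths and seeds. Other operations on vectors, and the absolute value $|M|$, are entrywise. The *charged cost* of a flow is
$$F(f)=\langle c,f\rangle+\langle1,|r(f)|\rangle .$$
Let $f^*_e(h_t)$ be the conditional probability, given $h_t$, that a fixed optimal policy uses $e$ at step $t$. Because sensing is passive, this flow has zero imbalance on every path. Thus $r(f^*)=0$ and $F(f^*)=\mathrm{OPT}$.

### 3.2 From Flows to Policies

Imbalance can be negative, so a repaired flow need not describe a policy. The next lemma shows that it can still be executed at no greater cost.

**Lemma 1.** *For every flow $f$ there is a randomized policy with expected cost at most $F(f)$. At step $t$ it needs only $f(h_0),\dots,f(h_t)$, the routes up to step $t$, and polynomial additional time.*

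**Proof:** The policy draws a seed at the outset. Fix that seed and the path. For a signed measure $q$ on $X$ of total mass zero, let $\|q\|_d$ be the least cost of transporting $q^+$ to $q^-$. This is a norm, and $\|\mu-\mu'\|_d$ is the optimal transport cost between any two nonnegative measures $\mu,\mu'$ of equal mass.

Give the route from $(s,u)$ the signed weight $\beta_s(u)$. Let $p_t(v)$ be the total weight resting at $v$ at step $t$, with $p_{-1}=0$, and put $q_t=p_{t-1}+\beta_t-p_t$. Then $q_t$ is the sum of the vectors $\mathbf 1_v-\mathbf 1_{v'}$, each multiplied by the net weight hopping from $v$ to $v'$ at step $t$. Consequently
$$\sum_t\big(\|q_t\|_d+2\,\kappa_t\cdot|p_t|\big)\le\|r(f)\|_1. \tag{5}$$

Let $g_t$ place mass $p_t^+(v)$ on a cheapest action at each $v$, and let $\mu_t=f_t+g_t$. Summing the imbalances shows that $p_t+\underline f_t$ has total mass one.

Let $\nu_t$ be the distribution of the agent's state at the start of step $t$, given the history and seed. The measures $\nu_t+p_t^-$ and $\underline\mu_t$ have equal mass. The policy computes an optimal transport from the first to the second, of cost $P_t$. From its actual state, it relocates according to the conditional distribution of this transport. On arriving at $v$, it chooses $a$ with probability proportional to $\mu_t(v,a)$.

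The resulting state-action distribution $\pi_t$ satisfies $\pi_t\le\mu_t$, and $\nu_{t+1}=T\pi_t$. Put $\eta_t=\mu_t-\pi_t$, and let $R_t$ be the expected relocation cost. The unused part of the transport carries $p_t^-$ to $\underline\eta_t$, so $\|p_t^--\underline\eta_t\|_d\le P_t-R_t$.

Substituting the definitions gives
$$\nu_{t+1}+p_{t+1}^--\underline\mu_{t+1}=q_{t+1}-\iota_{t+1}+(Tg_t-\underline g_t)+(p_t^--\underline\eta_t)+(\underline\eta_t-T\eta_t).$$
By (1), the three bracketed terms have norms at most $\kappa_t\cdot p_t^+$, $P_t-R_t$ and $c\cdot\eta_t$. Since $c\cdot\pi_t+c\cdot\eta_t=c\cdot f_t+\kappa_t\cdot p_t^+$, we obtain
$$R_t+c\cdot\pi_t+P_{t+1}\le P_t+c\cdot f_t+2\,\kappa_t\cdot p_t^++\|q_{t+1}\|_d+\|\iota_{t+1}\|_d .$$
At the last step the same inequality holds with the terms indexed by $H$ deleted. Also $P_0\le\|q_0\|_d+\|\iota_0\|_d$, and $\|\iota_t\|_d$ is at most the cost of the flow's relocations at step $t$. Sum over $t$, apply (5), and average over paths and seeds. ∎

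### 3.3 Minimizing the Charged Cost

The planner maintains flows $f_k$, where the subscript now counts rounds. For each path and seed it also defines a vector of prices $y_k$, with one entry in $[-1,1]$ for each row of $M$. Zero rows of $M$ can be discarded, since $r(f)=M(f-f^*)$ vanishes on them.

Start with $f_0\equiv N^{-4}$ and $y_{-1}=y_0=0$. Write $r_k=r(f_k)$ and $w_k=|M|f_k$. One round consists of
$$G_k(h_t,e)=c_e(h_t)+E\Big[M_{t,e}\cdot y_k+\tfrac12|M_{t,e}|\cdot(y_k^2-y_{k-1}^2)\ \Big|\ h_t\Big], \tag{6}$$
$$f_{k+1}=\min\Big\{1,\ f_k\exp\Big(-\frac{\hat G_k}{30\,\alpha\,c}\Big)\Big\}, \tag{7}$$
$$y_{k+1}=\mathrm{clip}_{[-1,1]}\Big(\frac{w_ky_k+2r_{k+1}-r_k}{w_{k+1}}\Big). \tag{8}$$
The expectation in (6) is over the remainder of the path and the seed, with the earlier flows held fixed. By (4), $|G_k|\le2\alpha c$. The estimate $\hat G_k$ replaces the expectation by an average of $N^{16}$ fresh samples, and is then clipped to $[-2\alpha c,2\alpha c]$.

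The prices on a path depend only on the flows along that path. We can therefore evaluate the flows on demand, as shown in Table 1.

```
FLOW(k, h)                      returns f_0(h), ..., f_k(h)
  If k = 0, return the constant flow N^(-4)
  If the answer for (k, h) is stored, return it
  Repeat N^16 times
      Draw a path extending h, and draw a seed
      Call FLOW(k-1, h') for each history h' on that path
      Compute the prices up to y_(k-1) on that path by (8)
  Estimate (6) from these samples, and compute f_k(h) by (7)
  Store and return the answer
```
*Table 1: Evaluation of the flows at one history.*

Because answers are stored, the values returned have the same joint distribution as if every round had been run in advance at every history.

**Lemma 2.** *Let $K=\lceil300\,\alpha\ln N/\epsilon\rceil$ and $\bar f=\frac1K\sum_{k=1}^Kf_k$. Then $E\,F(\bar f)\le(1+\epsilon)\mathrm{OPT}$, where the expectation is over the samples used in the estimates.*

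**Proof:** Fix the samples. Write $\Delta a_k=a_{k+1}-a_k$ for any sequence, and let $w^*=|M|f^*$ and $y^*=\operatorname{sign}r(\bar f)$. Sums run over $0\le k<K$ unless indicated. We use two facts throughout. By (4), $\langle1,|M|v\rangle\le\alpha\langle c,v\rangle$ for every nonnegative function $v$ of history and move. By (7), $f_k/2\le f_{k+1}\le2f_k$.

We have
$$K\big(F(\bar f)-\mathrm{OPT}\big)=\sum_k\big(\langle c,f_{k+1}-f^*\rangle+\langle y^*,r_{k+1}\rangle\big).$$
Using (6) and $r_k=M(f_k-f^*)$, the $k$-th summand equals
$$\begin{aligned}&\langle G_k,f_{k+1}-f^*\rangle+\langle2r_{k+1}-r_k,\,y^*-y_{k+1}\rangle\\&\quad+\big[\Delta\langle r_k,y_k-y^*\rangle+\langle\Delta r_k,\Delta y_k\rangle\big]-\tfrac12\langle y_k^2-y_{k-1}^2,\,w_{k+1}-w^*\rangle.\end{aligned} \tag{9}$$
We bound the four terms in turn.

*Flow updates.* Let $\mathrm{KL}(a,b)=a\ln(a/b)-a+b$. Each entry of (7) minimizes $\hat G_ka+30\alpha c\,\mathrm{KL}(a,f_k)$ over $a\in[0,1]$. Its optimality condition gives
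$$\hat G_k(f_{k+1}-f^*)\le30\alpha c\,\big[\mathrm{KL}(f^*,f_k)-\mathrm{KL}(f^*,f_{k+1})-\mathrm{KL}(f_{k+1},f_k)\big].$$
Moreover $\mathrm{KL}(f_{k+1},f_k)\ge(\Delta f_k)^2/(4f_k)$. Put
$$S=\sum_k\langle c,(\Delta f_k)^2/f_k\rangle,\qquad \mathcal E=\sum_k\langle1,|\hat G_k-G_k|\rangle.$$
The first terms of (9) sum to at most
$$\mathcal E+30\alpha\langle c,\mathrm{KL}(f^*,f_0)-\mathrm{KL}(f^*,f_K)\rangle-\tfrac{15}2\alpha S. \tag{10}$$

*Price updates.* The projection in (8) gives, entrywise,
$$\begin{aligned}(2r_{k+1}-r_k)(y^*-y_{k+1})&\le(w_{k+1}y_{k+1}-w_ky_k)(y^*-y_{k+1})\\&=\Delta\big[w_k(y_ky^*-y_k^2)\big]+\tfrac12w_k\,\Delta(y_k^2)-\tfrac12w_k(\Delta y_k)^2.\end{aligned}$$
The second terms therefore sum to at most
$$\tfrac14\langle1,w_K\rangle+\tfrac12\sum_k\langle w_k,\Delta(y_k^2)\rangle-\tfrac12\sum_k\langle w_k,(\Delta y_k)^2\rangle. \tag{11}$$

*Remaining terms.* Since $|r_k|\le w_k+w^*$, the third terms sum to at most
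$$\langle1,2w_K+w_0+3w^*\rangle+\sum_k\big\langle|\Delta y_k|,|M|\,|\Delta f_k|\big\rangle. \tag{12}$$
The fourth terms, together with the middle term of (11), sum to at most
$$\tfrac12\langle1,w_{K-1}+w^*\rangle+\tfrac12\sum_{k\le K-2}\langle\Delta(y_k^2),\,w_k-w_{k+2}\rangle. \tag{13}$$

*Cancellation.* Let $v_k=2|\Delta f_k|+|\Delta f_{k+1}|$, with $\Delta f_K=0$. As $|\Delta(y_k^2)|\le2|\Delta y_k|$, the sums in (12) and (13) total at most $\sum_k\langle|\Delta y_k|,|M|v_k\rangle$. The inequality of arithmetic and geometric means, applied to each entry of $|M|$, gives
$$\langle|\Delta y_k|,|M|v_k\rangle\le\tfrac12\langle w_k,(\Delta y_k)^2\rangle+\tfrac\alpha2\langle c,v_k^2/f_k\rangle.$$
Also $v_k^2/f_k\le5(\Delta f_k)^2/f_k+10(\Delta f_{k+1})^2/f_{k+1}$, so $\sum_k\langle c,v_k^2/f_k\rangle\le15S$. These contributions are cancelled by the last terms of (10) and (11).

*Boundary terms.* We have $\langle c,f_0\rangle\le1\le\mathrm{OPT}$. The boundary terms in (11)–(13) thus total at most $\frac{13}4\alpha\langle c,f_K\rangle+\frac92\alpha\,\mathrm{OPT}$. In (10), use
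$$\mathrm{KL}(f^*,f_0)\le4f^*\ln N+f_0,\qquad \mathrm{KL}(f^*,f_K)\ge f_K/2-f^*.$$
The total coefficient of $\langle c,f_K\rangle$ is then negative, and since $N\ge16$,
$$K\big(F(\bar f)-\mathrm{OPT}\big)\le\mathcal E+\alpha(120\ln N+65)\,\mathrm{OPT}\le\mathcal E+150\,\alpha\ln N\cdot\mathrm{OPT}.$$

Finally, each sample in (6) has magnitude at most $3N^3$, and clipping cannot increase the estimation error. Each entry of $\hat G_k$ therefore has expected error at most $3N^{-5}$. Hence $E\,\mathcal E\le3KN^{-2}\le K\epsilon\,\mathrm{OPT}/2$. Dividing by $K$ proves the lemma. ∎

### 3.4 The Main Guarantee

**Theorem 3.1.** *For every problem of Section 2.1, given a conditional simulator and $\epsilon,\delta\in(0,1]$, there is a randomized planner with expected cost at most*
$$(1+\epsilon)\,\mathrm{OPT}+\epsilon\theta H+\delta .$$
*Over a whole episode it uses $\exp(O(\epsilon^{-1}\log^7N))$ operations and simulator calls, where $N=\lceil16\,m|A|H/(\epsilon\delta)\rceil$. The implied constant is absolute.*

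**Proof:** Normalize the problem. Lemma 5 below provides a routing with stretch $\alpha=O(\log^5N)$ that is computable in polynomial time. Execute the policy of Lemma 1 for the flow $\bar f$ of Lemma 2, calling FLOW$(K,h_t)$ at step $t$. The two lemmas and (2) give the cost bound.

The recursion has depth $K=O(\epsilon^{-1}\log^6N)$ and branching at most $N^{17}$. Each call does polynomial work of its own. ∎

## 4. Route Selection

We need routes that merge cheaply without knowledge of future costs. We partition $X$ at every scale, and in each cell we maintain one moving *leader*. A route follows leaders of successively larger cells. Routes from nearby origins soon follow the same leader, and from then on they cancel.

Fix a path throughout this section. Put
$$L=\lceil2\log_2N\rceil,\qquad J=L+2,\qquad\lambda=5\ln N.$$
The seed consists of independent variables $\gamma_{j,z}$, $\gamma'_{j,z}$ and $U_j$, for $0\le j\le L$ and $z\in X$. The first two families are exponential with mean one, and $U_j$ is uniform on $[0,1)$. A family is *good* if all its entries are at most $\lambda$.

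### 4.1 Random Cells

**Lemma 3.** *Let $a_z\le a'_z$ be real numbers, let $R>0$, and let $\gamma_z$ be independent exponentials with mean one. Let $\mu$ and $\mu'$ be the minima over $z$ of $a_z-R\gamma_z$ and $a'_z-R\gamma_z$. The two minimizers differ with probability at most $E(\mu'-\mu)/R$.*

**Proof:** With only one index there is nothing to prove. Otherwise, condition on $z$ being the first minimizer and on all exponentials other than $\gamma_z$. By memorylessness, its winning margin has the form $g+R\gamma$, where $g\ge0$ is fixed and $\gamma$ is exponential. Put $b=a'_z-a_z$.

The other scores do not decrease. Hence the minimizer can change only if $g+R\gamma\le b$, and $\mu'-\mu\ge\min(b,g+R\gamma)$. Finally,
$$\Pr(g+R\gamma\le b)=\frac{E\min\big((b-g)^+,R\gamma\big)}R\le\frac{E\min(b,g+R\gamma)}R.\qquad∎$$

At level $j<L$, assign $u$ to the center $z$ that minimizes $d(u,z)-2^j\gamma_{j,z}$. States with the same center form a *cell*. At level $L$ the only cell is $X$. If $\gamma$ is good, every cell at level $j$ has diameter at most $2\lambda2^j$.

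Apply Lemma 3 with $a_z=d(u,z)$ and $a'_z=d(u',z)+d(u,u')$. It shows that
$$\Pr(u,u'\text{ lie in different cells at level }j)\le2\,d(u,u')/2^j. \tag{14}$$

### 4.2 Leaders

For a set $Q\subseteq X$, define its *work function* by $W_0=0$ and
$$W_{s+1}(v)=\min_{u\in Q}\big[W_s(u)+\kappa_s(u)+J\,d(u,v)\big],\qquad v\in Q.$$
Each $W_s$ is $J$-Lipschitz, and $W_s\le W_{s+1}\le W_s+\kappa_s$. Let $\phi_s=\min_QW_s$. Define the perturbation
$$\xi(v)=\sum_{j=0}^L\xi_j(v),\qquad\xi_j(v)=\min_{z\in X}\big[d(v,z)-2^j\gamma'_{j,z}\big].$$
It is $(J-1)$-Lipschitz. The *leader* $\ell_s$ of $Q$, for $s\ge-1$, minimizes $W_{s+1}+\xi$ over $Q$, with ties broken in a fixed order. It is known at step $s$.

**Lemma 4.** *Fix $Q$ and $t\le t'\le H$. With expectation over $\gamma'$,*
$$E\Big[\mathbf 1_{\{\gamma'\text{ good}\}}\sum_{s=t}^{t'-1}\big(d(\ell_{s-1},\ell_s)+2\kappa_s(\ell_s)\big)\Big]\le4\lambda J\big(\phi_{t'}-\phi_t+J\operatorname{diam}Q\big).$$

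**Proof:** Let $\Phi_s=\min_Q(W_s+\xi)$. The minimum defining $W_{s+1}(\ell_s)$ is attained at $u=\ell_s$. Indeed, any other minimizer $u$ would satisfy $W_{s+1}(u)\le W_{s+1}(\ell_s)-Jd(u,\ell_s)$, and would then have a smaller value of $W_{s+1}+\xi$ than the leader. Therefore
$$\Phi_{s+1}-\Phi_s\ge\kappa_s(\ell_s)\ge1. \tag{15}$$

Let $I_j$ indicate that the minimizing centers in $\xi_j(\ell_{s-1})$ and $\xi_j(\ell_s)$ differ. Condition on the perturbations at the other levels, and set
$$a_z=\min_{v\in Q}\Big[W_s(v)+\sum_{i\ne j}\xi_i(v)+d(v,z)\Big].$$
Define $a'_z$ in the same way from $W_{s+1}$. With $R=2^j$, the minima in Lemma 3 are $\Phi_s$ and $\Phi_{s+1}$. Their minimizers are almost surely unique, and are the two centers in question. Thus $EI_j\le2^{-j}E(\Phi_{s+1}-\Phi_s)$.

If $\gamma'$ is good, two states with the same center at level $j$ are within distance $2\lambda2^j$. Consider the lowest level at which the two leaders share a center, and use $d\le N\le2^L$ if there is none. This gives
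$$d(\ell_{s-1},\ell_s)\le2\lambda+4\lambda\sum_{j=0}^L2^jI_j .$$
By (15), step $s$ therefore contributes at most $(2\lambda+4\lambda(L+1)+2)\,E(\Phi_{s+1}-\Phi_s)$, and the coefficient is at most $4\lambda J$. Sum over $s$ and use $\Phi_{t'}-\Phi_t\le\phi_{t'}-\phi_t+J\operatorname{diam}Q$. ∎

### 4.3 Routes

Fix an origin $(t,u)$. Let $Q_j$ be the cell containing $u$ at level $j$, and let $o_j$ be its first element in a fixed order. For $j<L$, let $\tau_j$ be the least point of the grid $J2^j(U_j+\mathbb Z)$ that exceeds $W^{Q_j}_t(u)$. The pair $(Q_j,\tau_j)$ is the origin's *label* at level $j$. All origins have the same label at level $L$.

Level $j<L$ has *expired* at step $s$ if $\phi^{Q_j}_{s+1}\ge\tau_j$. Level $L$ never expires. The route's *current level* is one more than its highest expired level, or zero if none has expired. The current level is thus unexpired, never decreases, and is known at step $s$.

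The route always rests at the leader of the cell at its current level. It gets there as follows.

- If the level is unchanged, it hops directly to the leader's new position.
- If the level rises from $j$ to $j'$, it hops through $o_j,o_{j+1},\dots,o_{j'}$ and then to the leader of $Q_{j'}$. We call this a *climb*.
- At its first step it climbs from $u$ through $o_0,\dots,o_{j'}$ to the leader of $Q_{j'}$, where $j'$ is its current level.

**Lemma 5.** *This routing is computable in polynomial time and has stretch $\alpha=1200\lambda^2J^3=O(\log^5N)$.*

**Proof:** The definitions are explicit and take polynomial time to evaluate. A route makes at most $L+2$ hops per step, so $\|\rho\|_1\le H(L+4)N\le N^3$.

Take distinct origins $(t,u)$ and $(t',u')$ as in (3), and let $D=d(u,u')+(t'-t)\kappa_t(u)\ge1$. Let $i$ be the least index such that their labels agree at all levels $j\ge i$.

*The labels agree above a small scale.* If the cells at level $j$ agree, the two work-function values differ by at most $JD$. The thresholds then differ with probability at most $D/2^j$. By (14), the labels at level $j$ differ with probability at most $3D/2^j$. Hence
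$$E\,2^i\le1+\sum_{j<L}2^{j+1}\cdot\frac{3D}{2^j}\le(6L+1)D. \tag{16}$$

*The routes cancel above that scale.* If $t'=t+1$, no level $j\ge i$ of the first route has expired at step $t$. Otherwise $W_{t+1}(u')\ge\phi_{t+1}\ge\tau_j$, and the thresholds would differ.

Until some level $j\ge i$ expires, both routes use levels at most $i$. Such an expiry occurs for both routes at the same step, no earlier than $t'$. At that step both climb through $o_i$ to the same level. From $o_i$ onward their hops and resting places are identical. So only the portions at levels at most $i$ contribute to the difference of their cost vectors. This includes the case $t'=H$, where the second route is empty.

*The remaining portions are cheap.* Suppose $\gamma$ is good, and condition on $\gamma$ and $U$. This fixes $i$, the cells and all expiry times.

For one route and one level $j$, climbs include at most one hop from $o_{j-1}$ to $o_j$, one from $o_j$ to the leader, and one from the leader to $o_j$. Their total length is at most $7\lambda2^j$. With the initial hop from $u$, the climbing hops at levels at most $i$ cost at most $14\lambda2^i$.

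The steps at which level $j<L$ of the first route is unexpired form an interval $[t,t'')$. If it is nonempty, then
$$\phi_{t''}<\tau_j\le W_t(u)+J2^j\le\phi_t+J\operatorname{diam}Q_j+J2^j.$$
At level $L$ we have instead $\phi_H\le HN\le2^L$. In both cases Lemma 4 shows that following the leader at level $j$ has expected cost at most $20\lambda^2J^22^j$, counting only outcomes where $\gamma'$ is good. The same bounds hold for the second route.

The conditional contribution of good seeds is therefore at most
$$(28\lambda+80\lambda^2J^2)\,2^i\le100\lambda^2J^22^i.$$
Seeds that are not good have probability at most $2m(L+1)N^{-5}$, so they contribute at most $4m(L+1)N^{-2}\le1$. By (16), the total expectation is at most $100\lambda^2J^2(6L+1)D+1\le600\lambda^2J^3D$. ∎

## 5. A Review of Related Approaches

### 5.1 Guarantees for POMDP Planning

Following the error bound of Pineau et al. (2006), Hsu, Lee and Rong (2007) proved that planning is polynomial in the covering number of the reachable beliefs. Golowich, Moitra and Rohatgi (2022) obtained quasi-polynomial time when sensors are informative enough for the filter to forget its prior. Both results allow active sensing, which ours does not. Neither gives a subexponential bound for an arbitrary passive process. Sparse sampling (Kearns, Mansour & Ng, 2002) is independent of the number of states but exponential in the horizon.

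The separation of the state into observed and hidden parts is studied by Ong, Png, Hsu and Lee (2010). Control under exogenous inputs is studied by Sinclair et al. (2023).

### 5.2 Shallow Nested Simulation

The closest results use the same simulator as we do. Chen and Goldberg (2018) solve optimal stopping in time polynomial in the horizon for each fixed accuracy. Cetin, Chen and Goldberg (2025) obtain error $\epsilon H$ for suitably normalized online packing with sparse columns. Zhang and Jaillet (2025) develop a related method for multistage convex programs.

The idea of running a first-order method implicitly on the history tree, as in Table 1, comes from those last two papers. The additional difficulty here is that conservation errors propagate through the dynamics. Lemmas 1 and 5 control that propagation with only a polylogarithmic loss in the number of rounds.

### 5.3 Online Algorithms and Flow Algorithms

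Metrical task systems and work functions originate with Borodin, Linial and Saks (1992). Against a clairvoyant benchmark, the randomized competitive ratio is $O(\log^2m)$ (Bubeck, Cohen, Lee & Lee, 2019), and this is tight for some metrics (Bubeck, Coester & Rabani, 2023). The best online policy was used as a benchmark for paging by Lund, Phillips and Reingold (1999), who obtained a constant factor. We know of no earlier approximation scheme against that benchmark for general metrics and arbitrarily correlated tasks.

Several of our tools are borrowed. Charging conservation errors through a fixed routing follows Sherman's (2017a) preconditioning of minimum-cost flow. Updates (6)–(8) adapt his area-convex regularizer (Sherman, 2017b; see also Jambulapati & Tian, 2023), with the extrapolation step of Chambolle and Pock (2011). The cells are those of Miller, Peng and Xu (2013). The leaders adapt the perturbed-leader argument of Kalai and Vempala (2005), and routing through random hierarchies goes back to Bartal (1996). The routing of Section 4 has the extra requirement of being causal: it must be built before future costs are known.

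## 6. Lower Bounds

Two questions remain about Theorem 3.1: whether the exponential dependence on $1/\epsilon$ is necessary, and whether relocation is. One construction answers both. It applies secret sharing (Shamir, 1979) recursively, with the controlled state acting as the claim in a sum-check protocol (Lund, Fortnow, Karloff & Nisan, 1992).

**Theorem 6.1.** *Consider planners that learn about the observation process only from the simulator and the actual episode.*

*(a) Let $\epsilon\le1/4$, $\delta<1/8$ and $n=\lfloor1/(4\epsilon)\rfloor$. Guaranteeing expected cost at most $(1+\epsilon)\mathrm{OPT}+\delta$ requires at least $2^n-1$ simulator calls in the worst case, even when $\theta=0$ and $m,|A|,H\le4n$.*

*(b) Without relocation, for every $n\ge1$, guaranteeing expected cost less than $H/4$ requires at least $2^n-1$ calls in the worst case, even on problems with $\mathrm{OPT}=0$, $H=2n$ and $m,|A|\le4n$.*

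**Proof:** Choose a prime $q$ with $2n<q\le4n$. Let $X=A=\mathbb F_q$ and $x_0=0$. The first $n$ observations contain independent uniform symbols from $\mathbb F_q\setminus\{0\}$. During these steps, action $a$ takes state $v$ to $v+az$, where $z$ is the next symbol.

Label the tree of symbol strings as follows. The root has label $b\in\{0,1\}$. Each internal node $h$ has an independent uniform slope $a(h)\in\mathbb F_q$, and its child $hz$ has the label of $h$ plus $a(h)z$. The labelling is fixed as part of the instance. The $n$-th observation also reveals the label of the leaf reached, and later observations are blank.

*Few leaves reveal nothing.* The labels of any set of fewer than $2^n$ leaves have a distribution that does not depend on the root label. This is trivial at depth zero. At depth $n$, at most one child subtree contains $2^{n-1}$ or more of the chosen leaves. Given the children's labels, the subtrees are independent, and by induction the distributions in all other subtrees do not depend on those labels. The exceptional child's label is uniform, which completes the induction.

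Each simulator call, and the actual episode, reveals at most one leaf label. The probability of a given transcript depends on $b$ only through the probability of the labels it contains. Hence, with at most $2^n-2$ calls, the planner's transcript has the same distribution for $b=0$ and $b=1$, averaged over slopes. So does its cost.

*The two cases differ.* If $b=0$, the policy that plays the slopes keeps its state equal to the current label. If $b=1$, the state starts out different from the label. An action taken in an incorrect state produces a correct one for at most one symbol. The probability that this ever happens is at most $n/(q-1)\le1/2$.

For (a), let all nonzero distances be $1/2$. Each of the first $n$ actions costs $1/2$. In one final step the state does not move, and it costs $1/2$ if it differs from the leaf label and zero otherwise. For $b=0$ the optimum is $n/2$. For $b=1$ every policy costs at least $n/2+1/4$. The planner therefore costs at least $n/2+1/4$ on some instance with $b=0$, which violates the guarantee.

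For (b), make the first $n$ steps free. Then freeze the state for $n$ steps, charging one per step if it differs from the leaf label. The same argument gives an instance with optimum zero on which the planner pays at least $n/2=H/4$. ∎

For constant $\delta$, the instances in (a) have $\log N=O(\log(1/\epsilon))$. The exponents in Theorems 3.1 and 6.1(a) thus agree up to logarithmic factors.

## 7. Applications

### 7.1 Metrical Task Systems

In a metrical task system, the agent sees a vector of service costs, moves in a metric space, and pays the movement cost plus the service cost at its new position. Optimal switching with metric switching costs has the same form. This is our model with a single action that leaves the state unchanged, so $\theta=0$.

**Corollary 7.1.** *Let an $m$-point metrical task system have distances and service costs in $[0,1]$. Let its $H$ tasks come from any finitely supported distribution with a conditional simulator. For $\epsilon,\delta\in(0,1/2]$, expected cost at most $(1+\epsilon)\mathrm{OPT}+\delta$ is attainable in time $\exp(O(\epsilon^{-1}\log^7(mH/(\epsilon\delta))))$, where $\mathrm{OPT}$ is the cost of the best online policy.*

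### 7.2 A Robot on an Arbitrary Map

A physical robot cannot relocate instantly, but a small reserve of speed can replace that ability. Let the map be a connected undirected graph with $m$ vertices. At step $t$, a robot at $v$ receives a reward $R(h_t,v)\in[0,1]$ and then stays or crosses one edge. For example, the reward might be the probability, given the building's sensor history, that a person who needs help is nearby. Call a robot *$k$-fast* if it may cross one extra edge at the end of every $k$-th step.

**Corollary 7.2.** *For every map, every passive observation process with a conditional simulator, and $\epsilon\in(0,1/2]$, a $k$-fast robot can obtain expected reward at least that of the best ordinary robot minus $\epsilon H$. It needs time $\exp(O(k\epsilon^{-1}\log^7(kmH/\epsilon)))$.*

**Proof:** Consider a virtual ordinary robot that pays $(1-R)/(km)$ per step and may relocate at a price of $1/m$ per edge. Condition (1) holds with $\theta=1/m$. Apply Theorem 3.1 with accuracy parameters $\epsilon/(4k)$ and $\epsilon/(2km)$, and multiply all costs by $km$. In these units the virtual robot pays its lost reward $1-R$, plus $k$ per relocation edge. Its expected cost exceeds the optimal ordinary robot's loss by at most
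$$\frac{\epsilon}{4k}(H+kH)+\frac\epsilon2\le\epsilon H.$$

The real robot retraces the virtual walk, treating a stay as a loop and a relocation as a shortest path. Its lag grows only through relocation edges, and falls by one with each extra move. Divide time into blocks of $k$ steps. Any block in which it lags either ends with an extra move or is the last block and leaves a positive lag. The number of such blocks is therefore at most the number of relocation edges.

In all other blocks the two robots collect equal rewards. The real robot's loss is thus at most the virtual robot's cost. ∎

## 8. Discussion

**A different source of tractability.** With passive sensing and metric relocation, near-optimal planning does not require a cover of the reachable beliefs. The hidden process affects the running time only through the cost of simulating it and evaluating the model. In particular, a factored model with exponentially many hidden states is covered whenever those operations are efficient.

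**The role of relocation.** Without relocation, Theorem 6.1 requires simulation exponential in the horizon. With it, Theorem 3.1 needs only quasi-polynomial time at each fixed accuracy, and the exponent is optimal up to logarithmic factors.

**Limitations.** The constants and logarithmic powers are large, and we report no experiments. The theorem does not cover the original Tag domain, where the robot's position affects both what it sees and how the person moves. Corollary 7.2 needs its speed advantage. We leave open whether that advantage can be removed, and whether polynomial time is possible for each fixed $\epsilon$.
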